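# The Price of Positive Semidefiniteness in Black-Box Approximation of Multiple-Instance Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao et al. introduced three box-counting kernels for generalized multiple-instance learning and approximated them by sampling, in time polynomial in the bag size $n$. Their approximations need not be positive semidefinite. We determine the cost of removing this defect by black-box methods. Such a method computes each Gram matrix entry from its two bags, using shared randomness, exact intersection counts, and sampling or search queries. It must work when arbitrary sets replace the sets of boxes. For each of the three kernels and any constant approximation ratio, we show that being positive semidefinite on $m$ bags, even with probability $1/2$, takes $\Omega(\min\{m,2^{\sqrt n}\}^{c}/n)$ queries per entry, where $c>0$ is a constant. For all ratios above a constant we find the query complexity, up to a constant in the exponent and factors polynomial in $n$. If only the pairwise counts of Tao et al. are available, then for their main kernel the best ratio achievable at a cost independent of $m$ and of the universe is exactly $n^2$, which needs no sampling. Our upper bounds give a true kernel within a factor $1+\epsilon$ of their main kernel, computable in $d\cdot 2^{O(\sqrt n\log(2/\epsilon))}$ arithmetic operations in dimension $d$.

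**Index Terms**

kernels, positive semidefiniteness, multiple-instance learning, query complexity, approximate inclusion-exclusion

## I. Introduction

Scott et al. [2] proposed a model of multiple-instance learning in which the label of a *bag* of points depends on which of several target boxes it hits. Their learner has a feature for every axis-parallel box in $\{0,\ldots,s\}^d$. Tao et al. [1] replaced this feature map by a kernel $k_\wedge(P,Q)$, the number of boxes hit by both $P$ and $Q$. They also defined a normalized version $k_{\wedge/\vee}$ and a count-based version $k_{\min}$. Exact evaluation is #P-hard, so they gave a fully polynomial randomized approximation scheme (FPRAS) for each, building on the union-of-sets algorithm of Karp et al. [3].

These schemes have one evident drawback: what they compute need not be a kernel. In the experiments of [1], up to a quarter or so of the eigenvalues of an approximate Gram matrix were negative. Using one common sample of boxes for all pairs of bags would restore positive semidefiniteness, but it would give only additive accuracy. That is too weak here. On the Musk data, off-diagonal entries were often about $10^{-50}$ times the diagonal ones, and the best results came from raising them to the power $1/50$.

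We ask whether a better sampling method could provide both relative accuracy and positive semidefiniteness. We consider *black-box* methods, which, like those of [1], work for arbitrary sets in place of the sets of boxes containing each point. Each entry is computed from its two bags. A method may correlate its samples in any way, process them nonlinearly, and ask for the exact size of any intersection. Our results are as follows.

1. Approximating $k_\wedge$ or $k_{\wedge/\vee}$ within a ratio $C$, while being positive semidefinite on $m$ bags, requires $\min\{m,2^{\sqrt n/C^{1/4}}\}^{\Omega(1)}$ queries per entry, up to factors polynomial in $n$. For $k_{\min}$, the exponent $\sqrt n/C^{1/4}$ becomes $\sqrt{n/C}$. Without semidefiniteness, polynomially many queries in $n$ and $\log m$ make every entry accurate.
2. These bounds are optimal up to the constant in the exponent, for $k_\wedge$ when $C\ge2$ and for the other two kernels when $C$ exceeds a constant.
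3. If each count involves at most $r$ points from each bag, we find the exact best ratio for $k_\wedge$ at a cost independent of $m$ and of the universe. Sampling does not improve it at all. For $r=1$, the case of [1], it is $n^2$.

The hard instances are set systems that need not arise from boxes, so we do not exclude algorithms that make other use of the coordinates. We show, however, that no deterministic reduction valid for every approximating kernel can prove NP-hardness unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section II defines the model and Section III reviews earlier work. Section IV derives the lower bounds from one theorem, which Section V proves. Section VI gives the matching algorithms, and Section VII concludes.

## II. Notation and Definitions

Let $\Omega$ be a finite universe and let $n\ge2$. A *bag* $P$ is a list of $n$ subsets of $\Omega$, not all empty. The *pattern* $P(b)\subseteq[n]$ of an element $b\in\Omega$ records which of these subsets contain $b$. In [1], $\Omega$ is the set of boxes and the $i$th subset consists of the boxes containing the $i$th point. We call such bags *geometric*, padding with empty sets if there are fewer than $n$ points.

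Let $B(P)=\{b:P(b)\ne\emptyset\}$. The three kernels are

$$k_\wedge(P,Q)=|B(P)\cap B(Q)|,\qquad k_{\wedge/\vee}(P,Q)=\frac{|B(P)\cap B(Q)|}{|B(P)\cup B(Q)|},$$

$$k_{\min}(P,Q)=\sum_{b\in\Omega}\min\{|P(b)|,|Q(b)|\}.$$

Throughout, $k$ denotes one of them. Each satisfies $0\le k(P,Q)\le k(P,P)$ and is positive semidefinite (for $k_{\wedge/\vee}$, see Gower [5]).

An algorithm learns about a pair $(P,Q)$ through two kinds of queries.

- $\mathrm{Count}(S,T)$, for $S,T\subseteq[n]$, returns the number of $b$ with $S\subseteq P(b)$ and $T\subseteq Q(b)$. Its *order* is $\max\{|S|,|T|\}$.
- $\mathrm{Search}$ takes any ordering of $\Omega$ and any predicate on triples $(b,P(b),Q(b))$. It returns the first triple satisfying the predicate, or reports that there is none.

Search implements membership tests, uniform sampling from any intersection or union, and coordinated sampling such as min-wise hashing [6]. The algorithms of [1] use only Search and counts of order 1.

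A *data set* consists of $m$ bags with *names* $1,\ldots,m$. We regard the name as part of the bag.

**Definition 1:** A *scheme with $q$ queries*, where $q\ge1$, receives $\Omega$, $n$, $m$, the names of two bags $P$ and $Q$, and a random seed shared by all evaluations. It makes at most $q$ adaptive queries to $(P,Q)$ and outputs a real number $K(P,Q)$. Its seed length and computation time are unlimited.

**Definition 2:** A scheme has *ratio* $C\ge1$ for $k$ if, for every data set and every two of its bags (possibly equal),

$$\Pr[\,k(P,Q)\le K(P,Q)\le C\,k(P,Q)\,]\ge0.99 .$$

It is *semidefinite* if, for every data set, the $m\times m$ matrix of outputs is symmetric and positive semidefinite with probability at least $1/2$.

We need some standard facts about the Fourier expansion on the uniform Boolean cube [17]. A decision tree of depth $D$ has degree at most $D$. For a vector-valued function $F$, let $\partial_xF$ be its value with bit $x$ set to 1 minus its value with that bit set to 0. Then $\mathrm E\|\partial_xF\|^2\le4\,\mathrm E\|F\|^2$. If $F$ has degree at most $D$ in a set $I$ of bits, Parseval's identity gives

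$$\sum_{x\in I}\mathrm E\|\partial_xF\|^2\le4D\,\mathrm E\|F\|^2. \tag{1}$$

## III. Unions of Sets and Kernel Approximation

Linial and Nisan [7] studied how well the size of a union of $n$ sets is determined by the intersections of at most $r$ of them, and found a threshold at $r\approx\sqrt n$. Recently, Gao and Gao [8] proved that estimating a union to constant relative error takes $2^{\Theta(\sqrt n)}$ exact intersection queries, even adaptively and with randomness. This is the closest result to ours. Neither lower bound survives once sampling is allowed. With size, sampling and membership queries, Karp et al. [3] need only $O(n/\epsilon^2)$ queries, which Bringmann et al. [9] proved optimal. We show that the exponential cost returns, despite sampling, when the estimates for different pairs must form a Gram matrix.

Random features [10] give positive semidefinite approximations with additive error. Cheng et al. [11] proved limitations of random Fourier features for preserving kernel distances to relative error. Cesa-Bianchi et al. [12] bounded the number of exact kernel entries that a learner must read. We know of no earlier lower bound for general semidefinite estimators of these kernels with relative error.

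Several of our ingredients are borrowed. Linear programming duality and Chebyshev polynomials are used as in [7]. Interpolation at square nodes follows Špalek [13]. Lemma 6 uses the Nyström construction [14], and is a finite relative of the Dovbysh–Sudakov representation theorem (see [15]). Sparsifying a polynomial by sampling its terms goes back to Bruck and Smolensky [16]. The main new step is Lemma 7.

## IV. Hardness of Semidefinite Approximation

### A. The Lower Bounds

Put $\rho=\sqrt n/C^{1/4}$ if $k$ is $k_\wedge$ or $k_{\wedge/\vee}$, and $\rho=\sqrt{n/C}$ if $k$ is $k_{\min}$. Below, $c>0$ is an absolute constant.

**Theorem 1:** Every semidefinite scheme with ratio $C$ for $k$ has

$$q\ge\frac{c}{nC}\,\min\{m,2^{\rho}\}^{c}.$$

If the requirement on diagonal entries is relaxed to $\Pr[K(P,P)\le\lambda k(P,P)]\ge0.99$ for some $\lambda\ge C$, the bound holds with $n\lambda$ in place of $nC$.

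The second statement shows that even multiplying the diagonal by a polynomial factor does not help.

For $1\le r\le n$, let $\Lambda_r$ be the least $\Lambda$ for which some real polynomial $f$ of degree at most $r$ satisfies $f(0)=0$ and $1\le f(t)\le\Lambda$ for $t=1,\ldots,n$. Thus $\Lambda_r\le\Lambda_1=n$.

**Theorem 2:** Consider semidefinite schemes for $k_\wedge$ whose counts have order at most $r$. Ratio $\Lambda_r^2$ is achieved deterministically, with $n^{O(r)}$ counts and no Search. For $0<\gamma<1$, every such scheme with ratio at most $(1-\gamma)\Lambda_r^2$ has $q\ge c\,\gamma\, m^c/n^3$.

For $r=1$, the optimal scheme outputs $\sum_{i,j}\mathrm{Count}(\{i\},\{j\})$. This is a set kernel of the kind studied by Gärtner et al. [4]. It is also the quantity that the FPRAS of [1] computes before drawing its first sample.

### B. Gadgets

For a distribution $\mu$ on patterns, write $\mu[S]=\Pr_{Y\sim\mu}[S\subseteq Y]$.

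**Definition 3:** A *gadget with $N$ positions* for a scheme is a family of distributions $\mu_{x,z}$ on patterns, for $x\in[N]$ and $z\in\{0,1\}$, with rational probabilities and two properties.

1. The size of a pattern drawn from $\mu_{x,z}$ has a distribution $\nu_z$ that does not depend on $x$, and $\nu_1(0)=0$.
2. For each set $S$ that the scheme may use as an argument of Count, $\mu_{x,0}[S]\ne\mu_{x,1}[S]$ for at most $n$ positions $x$.

Let $\alpha=1-\nu_0(0)$ and let $\beta$ be the mean of $\nu_0$. The *loss* of the gadget is $\alpha^2$ for $k_\wedge$ and $k_{\wedge/\vee}$, and $\alpha\beta$ for $k_{\min}$.

**Theorem 3:** There is a constant $W_0\ge1$ for which the following holds. Consider a scheme with $q$ queries and ratio $C$, with the diagonal requirement relaxed to $\lambda\ge C$. Let $0<\gamma<1$, let $W\ge\max\{W_0,nq,n\lambda/\gamma\}$ be an integer, and let $N=W^{14}$. If $m\ge2N^{17}$ and there is a gadget with $N$ positions and loss at most $(1-\gamma)/C$, then the scheme is not semidefinite.

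We prove this in Section V. Here we construct the gadgets.

**Lemma 4:** Let $L\ge2$ and $r\ge1$ be integers with $2Lr^2\le\lfloor n/2\rfloor$, and let $N\le2^r$. There is a gadget with $N$ positions, valid for counts of every order, with $\alpha\le5/L$ and $\beta\le7$.

*Proof:* Interpolate at the nodes $0$, $L$, and $2Li^2$ for $1\le i\le r$. Lagrange's formula gives rational weights $w_t$, indexed by the nodes, such that $f(1)=\sum_tw_tf(t)$ whenever $\deg f\le r$. We have $w_0=\prod_{t\ne0}(1-1/t)>0$ and

$$|w_L|\le\frac1L\prod_{j\ge1}\frac{2j^2}{2j^2-1}\le\frac3L .$$

For the other nodes,

$$|w_{2Li^2}|\le\frac1{2Li^2(2i^2-1)}\prod_{j\in[r]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}\le\frac1{Li^4},$$

because the product equals $2(r!)^2/((r-i)!\,(r+i)!)\le2$. Hence $\sum_{t>0}|w_t|\le5/L$ and $\sum_tt|w_t|\le7$.

Let $\nu_0$ be proportional to the positive part of $w$. Let $\nu_1$ be proportional to the negative part of $w$ plus a unit mass at 1. Since $\sum_t w_t=1$, the two normalizing constants are equal and at least 1. So $\nu_0$ and $\nu_1$ agree on polynomials of degree at most $r$. Also $\nu_1(0)=0$, $\alpha\le5/L$ and $\beta\le7$.

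Choose $H_1,\ldots,H_N\subseteq[n]$ of size $h=\lfloor n/2\rfloor$ independently and uniformly. A fixed set of size $r+1$ lies in $n$ or more of them with probability at most $(N2^{-r-1})^n\le2^{-n}$. There are fewer than $2^n$ such sets, so we can fix a choice for which this never happens.

To sample $\mu_{x,z}$, draw $t\sim\nu_z$ and take a uniform $t$-subset of $H_x$. If $S\not\subseteq H_x$, then $\mu_{x,z}[S]=0$. Otherwise $\mu_{x,z}[S]=\mathrm E_{t\sim\nu_z}\binom t{|S|}/\binom h{|S|}$, which does not depend on $z$ when $|S|\le r$. A larger $S$ lies in fewer than $n$ of the sets $H_x$. ■

*Proof of Theorem 1:* Take $L=\lceil8\sqrt C\rceil$ for $k_\wedge$ and $k_{\wedge/\vee}$, and $L=\lceil70C\rceil$ for $k_{\min}$. Let $r$ be the largest integer with $2Lr^2\le\lfloor n/2\rfloor$. If $r=0$, then $\rho=O(1)$ and the bound is trivial for small $c$. Otherwise $r=\Omega(\rho)$, and the gadgets of Lemma 4 have loss at most $1/(2C)$.

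Apply Theorem 3 with $\gamma=1/2$ and $W=\lceil2W_0nq\lambda\rceil$. Since the scheme is semidefinite, either $W^{14}>2^r$ or $2W^{238}>m$. This proves the second statement, and $\lambda=C$ gives the first. ■

*Proof of Theorem 2:* Let $f$ attain $\Lambda_r$. The kernel $\sum_bf(|P(b)|)\,f(|Q(b)|)$ has ratio $\Lambda_r^2$. Since $f(|Y|)$ is a linear combination of the indicators $\mathbf 1[S\subseteq Y]$ with $1\le|S|\le r$, this kernel is a linear combination of $n^{O(r)}$ counts of order at most $r$.

For the lower bound, take the dual of the linear program defining $\Lambda_r$. It gives nonnegative rationals $a_t,b_t$ for $t\in[n]$ such that

$$\sum_ta_t=\Lambda_r,\qquad\sum_tb_t=1,\qquad\sum_ta_tt^j=\sum_tb_tt^j\quad(1\le j\le r).$$

Put $\nu_1(t)=a_t/\Lambda_r$ and $\nu_0(t)=b_t/\Lambda_r$, with the remaining mass of $\nu_0$ at 0. Let $\mu_{x,z}$ be a uniform subset of $[n]$ whose size is drawn from $\nu_z$. Then $\mu_{x,0}[S]=\mu_{x,1}[S]$ whenever $|S|\le r$, so for every $N$ this is a gadget with loss $\Lambda_r^{-2}$. Theorem 3, with $\lambda=C\le n^2$ and $W=\lceil W_0n^3q/\gamma\rceil$, gives $2W^{238}>m$. ■

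## V. Proof of Theorem 3

We place bags along the rows and columns of a grid. A row bag and a column bag meet in at most one cell, so relative accuracy forces the scheme to respond to the contents of that cell. Two bags in the same row overlap at all $N$ positions, and the scheme can inspect only a few. Semidefiniteness will make these two behaviors incompatible.

Suppose for a contradiction that the scheme is semidefinite. All constants hidden in $O(\cdot)$ are absolute, and $W_0$ is sufficiently large.

### A. The Bags

Take an $N\times N$ grid, and call its rows and columns *lines*. Each line has $N$ positions. Position $j$ of row $i$ and position $i$ of column $j$ share a *grid cell*. Each position of each line also has its own *spare cell* and *balance cell*. We assign $N^{16}$ names to each line, which uses $2N^{17}\le m$ names.

Let $M$ be a common denominator of the gadget's probabilities, and write the names in use as distinct strings $a\in\{0,1\}^\ell$. Every cell is a copy of $\mathbb Z_M^{\ell+1}$, of size $V=M^{\ell+1}$. The universe $\Omega$ is the disjoint union of the cells.

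Fix maps $g_{x,z}$ from $\mathbb Z_M$ to patterns that send the uniform distribution to $\mu_{x,z}$. A bag named $a$ *fills* a cell at its position $x$ with *type* $z$ by giving each element $y$ of the cell the pattern

$$g_{x,z}\Big(y_0+\sum_{e=1}^\ell a_ey_e\Big).$$

For distinct names, the difference of the two linear forms has a coefficient $\pm1$ and does not involve $y_0$. The two forms are therefore independent and uniform. Thus bags with distinct names have independent patterns on any cell that both fill.

A bag is specified by a name, *type bits* $z\in\{0,1\}^N$ and *place bits* $o\in\{0,1\}^N$. At each position $x$ of its line, it does the following.

- If $o_x=1$, it fills the grid cell with type $z_x$. If $o_x=0$, it fills the spare cell with type $z_x$.
- It fills the balance cell with type $1-z_x$.

All other elements have the empty pattern. Let $\Xi$ be the set of these bags, with the uniform distribution.

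Every bag fills $N$ cells of each type. So $|B(P)|=NV(1+\alpha)$, and $k(P,P)$ has the same value $Z$ for all $P\in\Xi$.

Let $P$ lie in row $i$ and $Q$ in column $j$, with primes marking the bits of $Q$. Then $k(P,Q)$ is determined by the four *crossing bits* $z_j,o_j,z'_i,o'_i$, and it vanishes unless $o_j=o'_i=1$. When $o_j=o'_i=1$, let $k_1$ be its value if both types are 1, and $k_0$ its value if both are 0. Independence gives the following values and bounds. For $k_{\min}$ we use $\min\{t,t'\}\le\mathbf 1[t>0]\,t'$.

| Kernel | $Z$ | $k_1$ | $k_0$ |
|---|---|---|---|
| $k_\wedge$ | $\le2NV$ | $V$ | $\alpha^2V$ |
| $k_{\wedge/\vee}$ | $1$ | $1/(2N(1+\alpha)-1)$ | $\alpha^2/(2N(1+\alpha)-\alpha^2)$ |
| $k_{\min}$ | $\le2nNV$ | $\ge V$ | $\le\alpha\beta V$ |

In each case $k_1\ge Z/(2nN)$, and $k_0/k_1$ is at most the loss. Therefore

$$\frac{k_1-Ck_0}{\lambda Z}\ge\frac{\gamma}{2n\lambda N}\ge\frac1{2WN}. \tag{2}$$

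### B. From Queries to Decision Trees

Given a seed, define $\kappa:\Xi^2\to[-1,1]$ as follows. If $P$ and $Q$ have the same name, or if $K(P,P)$ or $K(Q,Q)$ exceeds $\lambda Z$, put $\kappa(P,Q)=0$. Otherwise let $\kappa(P,Q)$ be $K(P,Q)/(\lambda Z)$, clipped to $[-1,1]$. Put $D=500W$.

**Lemma 5:** Fix a seed and two names. Suppose either that one name belongs to a row and the other to a column, or that both belong to the same line and all place bits are fixed. As a function of the remaining bits, $\kappa$ agrees with a $[-1,1]$-valued decision tree $\tilde\kappa$ of depth at most $D$, except on a fraction $e^{-W/2}$ of the inputs.

*Proof:* We may assume that the names differ. We simulate the evaluations of $(P,P)$, $(Q,Q)$ and $(P,Q)$.

Consider $\mathrm{Count}(S,T)$. If $S=T=\emptyset$, the answer is $|\Omega|$. Otherwise, if one argument is empty or the evaluation is diagonal, the answer is $V\sum_x(\mu_{x,0}[S\cup T]+\mu_{x,1}[S\cup T])$, which depends on no bits. Any other count for a row and a column depends only on the four crossing bits. Any other count within one line equals

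$$V\sum_x\Big(\mathbf 1[o_x=o'_x]\,\mu_{x,z_x}[S]\,\mu_{x,z'_x}[T]+\mu_{x,1-z_x}[S]\,\mu_{x,1-z'_x}[T]\Big).$$

By Definition 3, this depends on at most $2n$ type bits. So all counts together require at most $2nq\le2W$ bits.

For Search, note that the two patterns of an element depend on at most four bits. Scan the elements in the given order, skipping those for which no setting of the unread bits satisfies the predicate. At any other element make a *probe*: read its unread bits, and stop if the predicate holds. Conditioned on the past, each probe ends its query with probability at least $1/16$.

There are at most $3W$ queries. The probability of needing more than $100W$ probes is thus at most

$$\Pr[\mathrm{Bin}(100W,1/16)<3W]\le e^{-W/2},$$

by the Chernoff bound. In that event the tree stops and outputs 0. Its depth is at most $402W$. ■

### C. One Feature Map for All Bags

Semidefiniteness provides vectors for one data set at a time. We next obtain a single approximate feature map on $\Xi$. Call a sequence $P_1,\ldots,P_t$ *realizable* if there are vectors $\phi_i$ of norm at most 1 with $\langle\phi_i,\phi_j\rangle=\kappa(P_i,P_j)$ for all $i\ne j$. By adding a private coordinate to each vector, we may take them to be unit vectors.

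**Lemma 6:** Fix a seed and let $t\ge2$. Suppose that $t^2$ independent bags from $\Xi$ are realizable with probability at least $1/10$. Then there is a map $\Phi$ from $\Xi$ to a Euclidean unit ball such that, for independent $P,Q\in\Xi$,

$$\mathrm E\big(\kappa(P,Q)-\langle\Phi(P),\Phi(Q)\rangle\big)^2\le12/t .$$

*Proof:* Let $p$ be the probability that $t$ independent bags are realizable. Splitting $t^2$ bags into $t$ groups gives $p^t\ge1/10$, so $1-p\le2.5/t$.

Draw $P_1,\ldots,P_t$. For $0\le j\le t-2$, we define a map $\Phi_j$ from $P_1,\ldots,P_j$ alone. If these bags are realizable, fix unit vectors $\psi_1,\ldots,\psi_j$ realizing them. Let $\Phi_j(P)$ be the unique vector in their span whose inner product with each $\psi_i$ is $\kappa(P,P_i)$, provided that it exists and has norm at most 1. In all other cases let $\Phi_j(P)=0$. Put

$$e_j=\kappa(P_t,P_{j+1})-\langle\Phi_j(P_t),\Phi_j(P_{j+1})\rangle .$$

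Suppose that unit vectors $\phi_1,\ldots,\phi_t$ realize the whole sequence, and let $\Pi_j$ be the projection onto the span of the first $j$. For $a>j$, the isometry $\phi_i\mapsto\psi_i$ of that span sends $\Pi_j\phi_a$ to $\Phi_j(P_a)$. Hence $e_j=\langle\phi_t,(I-\Pi_j)\phi_{j+1}\rangle$. The vectors $(I-\Pi_j)\phi_{j+1}$ are pairwise orthogonal and have norm at most 1, so $\sum_je_j^2\le1$.

For any sequence, $e_j^2\le4$. Thus some $j$ satisfies $\mathrm E e_j^2\le1/(t-1)+10/t\le12/t$. Fix $P_1,\ldots,P_j$ so that the conditional expectation obeys this bound, and take $\Phi=\Phi_j$. ■

We now choose the seed. A sample of $N^8$ bags has distinct names with probability at least $0.99$. Such a sample extends to a data set, so with probability at least $1/2$ over the seed its outputs form a Gram matrix. Divide the Gram vectors by $\sqrt{\lambda Z}$ and replace those of norm above 1 by zero. This realizes the sample. By averaging, the hypothesis of Lemma 6 holds for $t=N^4$ with probability more than $0.4$ over the seed.

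Group the pairs $(P,Q)$, with $P$ in a row and $Q$ in a column, into *classes* of 16 pairs that differ only in their crossing bits. A class involves 16 off-diagonal evaluations and 8 diagonal ones. Call it *clean* if all 24 meet their accuracy requirements. The expected fraction of unclean classes is at most $0.24$, so this fraction exceeds $0.72$ with probability at most $1/3$.

We can therefore fix a seed for which at least 28% of the classes are clean, together with a map $\Phi$ into a unit ball such that

$$\mathrm E\big(\kappa(P,Q)-\langle\Phi(P),\Phi(Q)\rangle\big)^2\le12/N^4. \tag{3}$$

### D. Mixed Differences

For $P$ in row $i$ and $Q$ in column $j$, define

$$\Delta_1=\partial_{z_j}\partial_{o'_i}\,\kappa(P,Q),\qquad\Delta_2=\partial_{o_j}\partial_{z'_i}\,\kappa(P,Q).$$

**Lemma 7:** For a uniform row bag $P$ and an independent uniform column bag $Q$, both $|\Delta_1|$ and $|\Delta_2|$ are at most $1/(5WN)$, except with probability $O(W^{-1/2})$.

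*Proof:* We treat $\Delta_1$. Exchanging the roles of rows and columns gives the argument for $\Delta_2$.

Choose $i,j$ uniformly. Then choose $P,P'$ in row $i$ and $Q$ in column $j$, independently. Two independent bags of $\Xi$ lie in a common row with probability $1/(4N)$, and form a row-column pair with probability $1/4$. So by (3) and Lemma 5, the function $\tilde\kappa-\langle\Phi,\Phi\rangle$ has mean square $O(N^{-3})$ on $(P,P')$ and also on $(P,Q)$.

*Step 1: projection to low degree.* For each name, take the Fourier expansion of $\Phi$. Let $F$ be its part of degree at most $D$ in the type bits, and $G$ its part of degree at most $D$ in the place bits.

On $(P,P')$, apply the first of these orthogonal projections in both arguments. On $(P,Q)$, apply the first in $P$ and the second in $Q$. In each case $\tilde\kappa$ is unchanged, by Lemma 5. Therefore

$$\mathrm E\big(\tilde\kappa(P,P')-\langle F(P),F(P')\rangle\big)^2=O(N^{-3}),$$

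$$\mathrm E\big(\tilde\kappa(P,Q)-\langle F(P),G(Q)\rangle\big)^2=O(N^{-3}).$$

*Step 2: differences.* Let $u$ and $u'$ be the differences of $F$ in the $j$th type bit, evaluated at $P$ and $P'$. Let $v$ be the difference of $G$ in the $i$th place bit, evaluated at $Q$. Since $j$ is independent of $P$ and $i$ is independent of $Q$, (1) gives

$$\mathrm E\|u\|^2\le4D/N,\qquad\mathrm E\|v\|^2\le4D/N. \tag{4}$$

Let $\Theta$ be the mixed difference of $\tilde\kappa(P,P')$ in the $j$th type bits of $P$ and $P'$. Let $\tilde\Delta=\partial_{z_j}\partial_{o'_i}\tilde\kappa(P,Q)$. For fixed $i,j$, a mixed difference multiplies a mean square by at most 16. Averaging over $i,j$, we get

$$\mathrm E(\Theta-\langle u,u'\rangle)^2=O(N^{-3}),\qquad\mathrm E(\tilde\Delta-\langle u,v\rangle)^2=O(N^{-3}). \tag{5}$$

Moreover, $\Theta=0$ unless the tree reads one of the two $j$th type bits on input $(P,P')$. Since $j$ is independent of $(P,P')$,

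$$\Pr[\Theta\ne0]\le D/N. \tag{6}$$

*Step 3: near orthogonality.* Put $R=WD/N$. Let $\bar u=u$ if $\|u\|^2\le R$ and $\bar u=0$ otherwise, and define $\bar u'$ and $\bar v$ likewise. By (4), we have $\bar u=u$ and $\bar v=v$ except with probability $8/W$. Splitting on whether $\Theta=0$, and using (5) and (6),

$$\mathrm E\langle\bar u,\bar u'\rangle^2\le R^2D/N+O(N^{-3})=O(W^5/N^3).$$

Given $i,j$, the vectors $\bar u,\bar u',\bar v$ are independent, and the first two have the same distribution. Let $A=\mathrm E[\bar u\bar u^{\mathsf T}\mid i,j]$. With $\|\cdot\|_{\mathrm F}$ denoting the Frobenius norm,

$$\mathrm E[\langle\bar u,\bar u'\rangle^2\mid i,j]=\|A\|_{\mathrm F}^2,\qquad\mathrm E[\langle\bar u,\bar v\rangle^2\mid i,j]\le R\,\|A\|_{\mathrm F}.$$

Jensen's inequality now gives $\mathrm E\langle\bar u,\bar v\rangle^2=O(W^{9/2}/N^{5/2})$. Since $N=W^{14}$, Markov's inequality yields

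$$\Pr\Big[|\langle\bar u,\bar v\rangle|>\frac1{10WN}\Big]=O\big(W^{13/2}/\sqrt N\big)=O(W^{-1/2}).$$

By (5), $|\tilde\Delta-\langle u,v\rangle|\le1/(10WN)$ except with probability $O(W^2/N)$. By Lemma 5, $\tilde\Delta=\Delta_1$ except with probability $4e^{-W/2}$. A union bound finishes the proof. ■

*Proof of Theorem 3:* Only an $O(W^{-1/2})$ fraction of the classes contain a pair that violates the bounds of Lemma 7. So some clean class contains none. Write $\kappa(zo,z'o')$ for the value in this class at the given crossing bits.

Since the class is clean, $k\le\lambda Z\kappa\le Ck$ throughout it. No clipping occurs, because $Ck\le\lambda Z$. In particular, $\kappa$ vanishes whenever a crossing place bit is 0. Evaluating $\Delta_1$ at $o=z'=1$, and $\Delta_2$ at $z=0$, $o'=1$, we get

$$|\kappa(11,11)-\kappa(01,11)|\le\frac1{5WN},\qquad|\kappa(01,11)-\kappa(01,01)|\le\frac1{5WN}.$$

But (2) gives $\kappa(11,11)-\kappa(01,01)\ge1/(2WN)$, a contradiction. ■

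## VI. Semidefinite Approximation Schemes

### A. Sparse Feature Maps

For a function $f(Y)=\sum_{S\ne\emptyset}c_S\,\mathbf 1[S\subseteq Y]$ on patterns, define

$$K_f(P,Q)=\sum_{b\in\Omega}f(P(b))\,f(Q(b))=\sum_{S,T}c_Sc_T\,\mathrm{Count}(S,T).$$

This is a kernel, and if $f$ has $\sigma$ terms it takes $\sigma^2$ queries.

**Lemma 8:** Let $1\le L\le n$ and $0<\eta\le1/4$. There is such a function $f_L$, with $n^{O(1)}2^{O(\sqrt{n/L}\,\log(1/\eta))}$ terms, satisfying

$$(1-2\eta)\min\{1,|Y|/L\}\le f_L(Y)\le1+2\eta$$

for every $Y\subseteq[n]$. For $\eta=1/4$ it also satisfies $f_L(Y)=O(|Y|/L)$.

*Proof:* Put $a=1+2L/n$ and $r=\lceil\sqrt{n/L}\,\ln(2/\eta)\rceil$. The Chebyshev polynomial $T_r$ satisfies $T_r(a)\ge\frac12(1+2\sqrt{L/n})^r\ge1/\eta$. Let

$$g(t)=1-T_r(a-2t/n)/T_r(a).$$

On $[L,n]$ we have $|g-1|\le\eta$. On $[0,L]$, $g$ is increasing and concave, with $g(0)=0$. Also $g'(0)\le2r^2/n$, since $T_r'/T_r$ decreases on $[1,\infty)$ from the value $r^2$. So $(1-\eta)t/L\le g(t)\le\min\{1,2r^2t/n\}$ on $[0,L]$.

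Write $g(t)=\sum_{j=1}^rg_j(t/n)^j$. Since $a\le3$, the Chebyshev recurrence gives $A:=\sum_j|g_j|\le11^r$. Now $(|Y|/n)^j$ is the probability that $j$ independent uniform indices all lie in $Y$. Hence $g(|Y|)$ is the expectation of a random term $\pm A\,\mathbf 1[S\subseteq Y]$ with $1\le|S|\le r$, whose distribution does not depend on $Y$.

Let $f_L$ be the average of $O(n^3A^2/\eta^2)$ independent such terms. By Hoeffding's inequality and a union bound, with probability $0.99$ it is within $\eta/n$ of $g(|Y|)$ for all $2^n$ patterns. Since $f_L(\emptyset)=0$, the stated bounds follow. ■

**Theorem 9:** Let $0<\epsilon\le1$. On geometric bags of at most $n$ points in $\{0,\ldots,s\}^d$, there is a kernel $K$ with $k_\wedge\le K\le(1+\epsilon)k_\wedge$ that can be evaluated in $d\cdot2^{O(\sqrt n\log(2/\epsilon))}$ arithmetic operations.

*Proof:* After scaling, $K_{f_L}$ approximates $k_\wedge$ with ratio

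$$L^2\Big(\frac{1+2\eta}{1-2\eta}\Big)^2. \tag{7}$$

Take $L=1$ and $\eta=\epsilon/20$. A count that involves a padding set is zero. Any other count asks for the number of boxes containing some given points. If their bounding box is $\prod_i[l_i,u_i]$, this number is $\prod_i(l_i+1)(s-u_i+1)$. ■

### B. The Matching Upper Bound

**Theorem 10:** There is a constant $C_0\ge2$ such that, for $C\ge C_0$, each of the three kernels has a semidefinite scheme with ratio $C$ and $q\le n^{O(1)}\min\{m,2^\rho\}^{O(1)}$. For $k_\wedge$ this holds for all $C\ge2$.

*Proof:* We first achieve $n^{O(1)}2^{O(\rho)}$ queries. For $k_\wedge$, use (7) with $\eta=1/20$ and $L=\min\{n,\sqrt{C/2}\}$. For the other two kernels we take $\eta=1/4$.

For $k_{\wedge/\vee}$, use [3] to compute a positive estimate $h(P)$ that is within a factor 2 of $|B(P)|$ with probability $0.999$. Its coins are determined by the seed and the name of $P$. Output $K_{f_L}(P,Q)/(h(P)+h(Q))$, suitably scaled. This is a product of kernels, because $1/(h+h')=\int_0^\infty e^{-xh}e^{-xh'}dx$. Since $|B(P)|+|B(Q)|$ is within a factor 2 of $|B(P)\cup B(Q)|$, the ratio is $O(L^2)$. Take $L=\min\{n,\sqrt{C/C_0}\}$.

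For $k_{\min}$, use

$$L^2K_{f_L}+\sum_JJ\,K_{f_J^2},$$

where $J$ ranges over those of $L,2L,4L,\ldots$ that are at most $n$. Consider an element whose two patterns have sizes $1\le t\le t'$. Its contribution to the first term is $\Theta(\min\{t,L\}\min\{t',L\})$. Its contribution to the sum is $O(\sum_JJ\min\{1,t/J\}^2)=O(t)$. If $t\ge L$, the term with $t/2<J\le t$ contributes $\Omega(t)$. So the total lies between $\Omega(t)$ and $O(Lt)$, and the ratio after scaling is $O(L)$. Take $L=\min\{n,C/C_0\}$.

To achieve $(nm)^{O(1)}$ queries, run the FPRAS of [1] on each unordered pair, with relative error $1/(10m)$ and failure probability $1/(100m^2)$. Multiply the diagonal estimates by $5/4$. Suppose that all runs succeed, and divide each entry of the error matrix by $\sqrt{k(P,P)k(Q,Q)}$. Its diagonal entries are then at least $1/8$, and its off-diagonal entries have absolute sum at most $1/10$ in each row. So the error matrix is positive semidefinite, and hence so is the output. After dividing by $0.9$, the ratio is below 2. ■

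### C. Discussion

One would like to extend Theorem 1 to all algorithms on geometric bags. An unconditional superpolynomial bound would imply $\mathrm{FP}\ne\#\mathrm P$, since $k_\wedge$ approximates itself. A hardness reduction in the style of [1] also meets an obstacle.

**Observation 11:** Fix a rational $0<\epsilon\le1$. Suppose that one deterministic polynomial-time oracle machine decides a language correctly whenever its oracle is a rational-valued kernel $K$ on geometric bags with $k_\wedge\le K\le(1+\epsilon)k_\wedge$. Then the language is in BPP.

*Proof:* Let $T$ bound the number of oracle calls. Use the FPRAS to answer each new unordered pair with a value between $k_\wedge$ and $(1+\epsilon/(4T))k_\wedge$, and multiply the answer by $1+\epsilon/4$ on the diagonal. All estimates succeed with probability at least $2/3$.

Extend the answers to a function $K$ that equals $k_\wedge$ on unasked off-diagonal pairs and $(1+\epsilon/4)k_\wedge$ on unasked diagonal pairs. After the normalization used above, $K-k_\wedge$ has diagonal entries at least $\epsilon/4$ and off-diagonal absolute row sums at most $\epsilon/4$. So $K$ is a legal oracle, and the simulated machine answers correctly. ■

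## VII. Conclusions

Sampling approximates the kernels of Tao et al. with polynomially many queries. Within the black-box model, and on large data sets, requiring a positive semidefinite output removes this advantage. The cost returns to that of approximate inclusion-exclusion. With pairwise counts and a budget independent of $m$ and of the universe, no scheme for $k_\wedge$ improves on the ratio $n^2$.

Two questions remain. We did not optimize the exponent of $m$, and our bound is not numerically informative for data sets of the size used in [1], so its true value is of interest. It is also open whether access to the coordinates, for instance through exact weighted counts of boxes, allows a polynomial-time kernel within a constant factor of $k_\wedge$.
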